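# Abstraction Without Approximation: Order Bounds for the Environment of a Damped Subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abstracted model reduction, a subsystem is reduced while connected to a low-order substitute for its environment. Existing guarantees rest on the distance between the substitute and the environment, which cannot always be made small. We show that it need not be small. Consider a stable environment of bounded gain and arbitrary order, and subsystem models that are damped, meaning uniformly bounded on a fixed neighbourhood of the closed right half-plane. From the environment alone, we construct an abstraction that reproduces the stability margin of every such model to a fixed tolerance. It also reproduces the closed-loop error between any two such models that have a prescribed margin. For a fixed relative tolerance and an absolute tolerance $\varepsilon\to0$, the worst-case abstraction order is $\Theta(\log(1/\varepsilon))$ in $\mathcal H_2$, and the same up to a power of $\log\log(1/\varepsilon)$ in $\mathcal H_\infty$. Without relative tolerance, it is $\Theta(\log^{2(m+p)-1}(1/\varepsilon))$ in $\mathcal H_2$ for subsystems with $m$ inputs and $p$ outputs, and it lies between two powers of $1/\varepsilon$ in $\mathcal H_\infty$. The constants do not depend on the order of the environment or of the subsystem.

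**Index Terms.** Model Reduction, Interconnected Systems, Environment Abstraction, Stability Margin, Lower Bounds

## I. Introduction

A component of a machine or network operates in feedback with the other components, and these determine which of its dynamics matter. Structure-preserving reduction methods account for this by evaluating the interconnected model [1]. Their cost grows with the order of the whole assembly, even if only one component is to be reduced.

Poort, Janssen, Besselink, Fey and van de Wouw [2] proposed *abstracted model reduction* to lower this cost. The environment $E$ of a system $\Sigma$ is replaced by a low-order abstraction $\hat E$, obtained without reference to $\Sigma$, and $\Sigma$ is reduced to $\hat\Sigma$ in connection with $\hat E$. Guarantees follow from a budget on the error in the feedback channel of $\hat E$. The extension to several subsystems [3] and related modular methods [4], [5] also bound the error of each replaced model. The bounds for coupled diffusion systems in [6] use the damping of the discarded dynamics.

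However, an environment with many lightly damped modes or long delays may have no accurate low-order model. If its feedback channel is the all-pass function $((s-1)/(s+1))^{n_E}$, for instance, all Hankel singular values equal one, and no model of lower order approximates it better than zero does [7]. This raises a question: *must an environment be reducible in order to be abstracted, and if not, how many states does its abstraction need?*

Without feedback, part of the answer is classical. A scalar weight of order $n$ that matches $n+1$ covariances of a given weight reproduces the weighted $\mathcal H_2$-norm of every polynomial of degree $n$ [8]. Replacing frequency integrals by quadrature is also established in model reduction [9], [10]. In feedback, though, the error depends nonlinearly on the environment, and finitely many frequency samples do not determine stability.

As a first contribution, we show that damping of the *system* makes up for irreducibility of the environment. Every stable environment of bounded gain has a low-order abstraction that nearly preserves the stability margins of all damped models, and the reduction errors between those with a prescribed margin. No small-gain or passivity condition is needed. The main idea is to approximate the *graph* of the feedback channel instead of its value at each frequency.

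As a second contribution, we prove lower bounds that hold for all stable abstractions. Table I summarizes the results. Both $\mathcal H_2$ rates are sharp.

**Table I.** Worst-case abstraction order for small $\varepsilon$, up to constants. Here $L=\ln(1/\varepsilon)$ and $\zeta$ measures the damping. The numbers of ports, the gain bound and the margin are fixed.

| Norm | Tolerance on the error $J$ | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal H_2$ | $\delta J+\varepsilon$, fixed $\delta>0$ | $L/\zeta$ | $L/\zeta$ |
| $\mathcal H_2$ | $\varepsilon$ | $L^{2(m+p)-1}/\zeta$ | $L^{2(m+p)-1}/\zeta$ |
| $\mathcal H_\infty$ | $\delta J+\varepsilon$, fixed $\delta>0$ | $L/\zeta$ | $L(\ln L)^C/\zeta$ |
| $\mathcal H_\infty$ | $\varepsilon$ | $\varepsilon^{-1/2}/L$ | $\varepsilon^{-C}/\zeta$ |

Section II defines the problem. Section III constructs the abstraction, and Section IV proves the lower bounds. Section V discusses applicability, and Section VI concludes.

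*Notation:* $\mathcal{RH}_\infty$ is the set of stable, proper, real rational matrices, and order means McMillan degree. The spectral norm and the smallest singular value are $\|\cdot\|$ and $\underline\sigma$. Throughout, $q\in\{2,\infty\}$, and $\|\cdot\|_q$ is the $\mathcal H_q$-norm of a system or the $q$-norm of a vector. For a matrix, $|\cdot|$ is the Frobenius norm if $q=2$ and the spectral norm if $q=\infty$. The variable $z=(s-1)/(s+1)$ maps the closed right half-plane, including $\infty$, onto the closed unit disc. We write $G[z]$ for $G(s)$ as a function of $z$.

## II. Problem Setting

### A. System and environment classes

We fix $m,p\ge1$, a gain bound $g\ge1$, a margin tolerance $\eta\in(0,\frac14]$ and a relative tolerance $\delta\in[0,\frac12]$. The positive constants $c$ and $C$ depend on these five numbers only, and may change from line to line. The remaining parameters are $\zeta\in(0,1]$ and $\varepsilon>0$, and we put $L=\ln(1/\varepsilon)$.

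The set $\mathbb S$ of *damped models* consists of the real rational $p\times m$ matrices with
$$\|\Sigma[z]\|\le1\quad\text{for } |z|\le1+\zeta .$$
By Cauchy's estimate,
$$\|\Sigma[z]-\Sigma[z']\|\le\tfrac2\zeta|z-z'|\quad\text{for } |z|,|z'|\le1+\tfrac\zeta2. \tag{1}$$

The set $\mathbb E_q$ of *environments* consists of all $E=\left[\begin{smallmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{smallmatrix}\right]\in\mathcal{RH}_\infty$, with $E_{22}$ of size $m\times p$, such that
$$\|E_{22}\|_\infty\le g,\qquad\|E_{12}\|_\infty\le1,\qquad\|E_{21}\|_q\le1 .$$
The order, the damping and the number of external channels of $E$ are arbitrary. The unit bounds set the scale on which $\varepsilon$ is measured. Performance weights can be included in $E_{12}$ and $E_{21}$.

As in [2], the interconnected model is $\mathcal F_l(E,\Sigma)=E_{11}+E_{12}\Sigma(I-E_{22}\Sigma)^{-1}E_{21}$. Its *stability margin* is
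$$\rho(E,\Sigma)=\min_{|z|\le1}\underline\sigma\big(I-E_{22}[z]\Sigma[z]\big).$$
The margin is positive exactly when the loop is well-posed and internally stable, and it then equals $1/\|(I-E_{22}\Sigma)^{-1}\|_\infty$. We call $\Sigma\in\mathbb S$ *admissible* for $E$ if $\rho(E,\Sigma)\ge2\eta$. The reduction error is
$$J_E(\Sigma,\hat\Sigma)=\|\mathcal F_l(E,\hat\Sigma)-\mathcal F_l(E,\Sigma)\|_q .$$

### B. Faithful abstractions

*Definition 1.* A model $\hat E\in\mathcal{RH}_\infty$ with the same input and output dimensions as $E$ is a *faithful abstraction* of $E$ if
$$|\rho(\hat E,\Sigma)-\rho(E,\Sigma)|\le\eta\quad\text{for all }\Sigma\in\mathbb S, \tag{2}$$
and, for all $\Sigma,\hat\Sigma$ that are admissible for $E$,
$$|J_{\hat E}(\Sigma,\hat\Sigma)-J_E(\Sigma,\hat\Sigma)|\le\delta J_E(\Sigma,\hat\Sigma)+\varepsilon. \tag{3}$$

A faithful abstraction can replace $E$ both in validating and in selecting a reduced model.

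*Lemma 1.* Let $\hat E$ be faithful and let $\Sigma$ be admissible for $E$. If $\hat\Sigma\in\mathbb S$ has order at most $r$ and $\rho(\hat E,\hat\Sigma)\ge3\eta$, then $\hat\Sigma$ is admissible and
$$J_E(\Sigma,\hat\Sigma)\le\frac{J_{\hat E}(\Sigma,\hat\Sigma)+\varepsilon}{1-\delta}.$$
If $\hat\Sigma$ also minimizes $J_{\hat E}(\Sigma,\cdot)$ over such models up to a factor $\alpha$, then
$$J_E(\Sigma,\hat\Sigma)\le\frac{\alpha(1+\delta)J^\star+(\alpha+1)\varepsilon}{1-\delta},$$
where $J^\star$ is the infimum of $J_E(\Sigma,\cdot)$ over the models in $\mathbb S$ of order at most $r$ with $\rho(E,\cdot)\ge4\eta$.

*Proof.* Admissibility follows from (2), and the first bound from (3). By (2), each model in the definition of $J^\star$ has $\rho(\hat E,\cdot)\ge3\eta$. Hence (3) gives $J_{\hat E}(\Sigma,\hat\Sigma)\le\alpha((1+\delta)J^\star+\varepsilon)$. ∎

### C. Problem statement

We seek the least integer $r^\star$ such that every $E\in\mathbb E_q$ has a faithful abstraction of order at most $r^\star$.

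## III. Construction of Faithful Abstractions

In this section, $E\in\mathbb E_q$ is fixed and $\varepsilon\le\zeta/20$. The building block is the resonator
$$R_{\beta,\omega}(Y)=Y\phi_\beta(s-i\omega)+\bar Y\phi_\beta(s+i\omega),\qquad\phi_\beta(t)=\frac{\beta}{t+\beta},$$
where $\beta,\omega>0$ and $Y$ is a complex matrix. It lies in $\mathcal{RH}_\infty$ and has order at most $2\operatorname{rank}Y$. For $\operatorname{Re}t\ge0$,
$$|\phi_\beta(t)|\le\min(1,\beta/|t|),\qquad|1-\phi_\beta(t)|\le\min(1,|t|/\beta). \tag{4}$$

The function $\beta^{-1/q}\phi_\beta$ has $\mathcal H_q$-norm $2^{-1/q}$. Its $L_q$-norm on the imaginary axis outside any neighbourhood of zero vanishes as $\beta\to0$. For distinct $\omega_1,\dots,\omega_N>0$, it follows that
$$\lim_{\beta\to0}\Big\|G\,\beta^{-1/q}\sum_jR_{\beta,\omega_j}(Y_j)\Big\|_q=\big\|\big(|G(i\omega_j)Y_j|\big)_j\big\|_q, \tag{5}$$
uniformly over any family of $G\in\mathcal{RH}_\infty$ that is uniformly bounded and equicontinuous on the imaginary axis.

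### A. Retaining the stability margin

The margin depends on $E_{22}$ only through its graph over the disc. Very different functions can have graphs that are close in the Hausdorff distance, a notion of approximation studied for real functions in [11]. For example, $\|z^n-z^k\|_\infty=2$ for $n\ne k$, although the graphs of $z^n$ converge as $n\to\infty$. We trace an arbitrary graph by stacking resonators of widely separated bandwidths at the same frequency.

*Lemma 2.* Let $\omega_1,\dots,\omega_N>0$ be distinct and let $\sigma>0$. There is an $\hat E_{22}\in\mathcal{RH}_\infty$ of order at most $C(N+\zeta^{-1}\ln(2/\zeta))$ such that (2) holds and $\|\hat E_{22}(i\omega_j)-E_{22}(i\omega_j)\|\le\sigma$ for all $j$.

*Proof.* Put $\tau=\eta/6$ and $h=\eta\zeta/(16g)$. Call a pair $(\hat z,z)$ in the closed disc *matched* if $|\hat z-z|\le4h$ and $\|\hat E_{22}[\hat z]-E_{22}[z]\|\le3\tau$. For a matched pair and $\Sigma\in\mathbb S$, (1) gives
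$$\|\hat E_{22}[\hat z]\Sigma[\hat z]-E_{22}[z]\Sigma[z]\|\le3\tau+8gh/\zeta=\eta .$$
Thus (2) holds if every $\hat z$ and every $z$ occurs in a matched pair.

Let $z_j$ be the image of $i\omega_j$. After adding at most $C/\zeta$ frequencies, every point of the unit circle is within $h$ of some $z_j$ or $\bar z_j$. The Taylor coefficients of $E_{22}[z]$ have norm at most $g$. Hence a Taylor polynomial $F$ of $E_{22}[(1-h)z]$, of degree at most $C\zeta^{-1}\ln(2/\zeta)$, satisfies
$$\|F[z]-E_{22}[(1-h)z]\|\le\tau\quad\text{for }|z|\le1 .$$

The set $K_j=\{E_{22}[z]:|z|\le1,\ |z-z_j|\le3h\}$ is connected and lies in the ball of radius $g$. A maximal $\tau$-separated subset of $K_j$ has at most $(1+2g/\tau)^{2mp}$ points, and the closed $\tau$-balls around them cover $K_j$. By connectedness, any two of these points are joined within the subset by steps of length at most $2\tau$. Also, $F[z_j]$ is within $\tau$ of $K_j$. There is therefore a walk
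$$Y_{j0}=F[z_j],\qquad Y_{j1},\dots,Y_{jb}\in K_j,\qquad Y_{jb}=E_{22}[z_j],$$
with $b\le C$ steps of length at most $2\tau$, such that $Y_{j1},\dots,Y_{jb}$ include the whole subset. Define
$$\hat E_{22}=F+\sum_j\sum_{k=1}^bR_{\beta^k,\omega_j}(Y_{jk}-Y_{j,k-1}).$$
This model has the stated order. Let $\beta\to0$. All $o(1)$ terms below are uniform in $\operatorname{Re}s\ge0$.

If $|s\mp i\omega_j|\ge\beta^{1/2}$ for all $j$, then $\hat E_{22}(s)=F(s)+o(1)$ by (4). The image $\hat z$ of $s$ is then matched with $(1-h)\hat z$.

Otherwise, by conjugate symmetry, we may take $t=s-i\omega_j$ with $|t|<\beta^{1/2}$. Let $k\le b$ be the largest index with $|t|<\beta^{k-1/2}$. By (4), $\phi_{\beta^l}(t)$ is $1+o(1)$ for $l<k$ and $o(1)$ for $l>k$. The terms centred at other frequencies are $o(1)$. The sum telescopes to
$$\hat E_{22}(s)=Y_{jk}-\big(1-\phi_{\beta^k}(t)\big)(Y_{jk}-Y_{j,k-1})+o(1). \tag{6}$$
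This value is within $2\tau+o(1)$ of $K_j$, and $\hat z=z_j+o(1)$. So $\hat z$ is matched. Taking $t=0$ in (6) proves the interpolation claim.

Conversely, a point with $|z|\le1-2h$ is matched with $\hat z=z/(1-h)$, which falls under the first case for small $\beta$. A point with $|z|>1-2h$ is, up to conjugation, within $3h$ of some $z_j$. Then $E_{22}[z]$ is within $\tau$ of some $Y_{jk}$ with $k\ge1$, and (6) gives $\hat E_{22}(i\omega_j+\beta^{k+1/2})=Y_{jk}+o(1)$. So $z$ is matched as well. ∎

### B. Selecting the frequencies

We next select frequencies that determine the error for all admissible pairs at once. For $X\in\mathbb C^{m\times p}$, write
$$M_\Sigma(z,X)=\Sigma[z](I-X\Sigma[z])^{-1},\qquad\Delta=M_{\hat\Sigma}-M_\Sigma .$$
The error system is $\Lambda=E_{12}\Delta(z,E_{22})E_{21}$. We expand $\Delta$ locally in $z$ and $X$. Using all monomials in the $mp$ entries of $X$ would give the exponent $2mp+1$ in Table I. The next lemma shows that a smaller space suffices.

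*Lemma 3.* Let $\mathbb W_a$ be the complex span of the entries of the polynomial maps $Y\mapsto T(YT)^a$ on $\mathbb C^{m\times p}$, where $T$ ranges over $\mathbb C^{p\times m}$. Then $\dim\mathbb W_a\le C(a+1)^{m+p-2}$.

*Proof.* We use the standard identity $1/\det(I-tA)=\sum_kt^k\operatorname{tr}\mathrm{Sym}^kA$, where $\mathrm{Sym}^k$ denotes the symmetric tensor power. It gives
$$\sum_at^aT(YT)^a=T\operatorname{adj}(I-tYT)\sum_kt^k\operatorname{tr}\big(\mathrm{Sym}^kY\ \mathrm{Sym}^kT\big).$$
Comparing coefficients, $\mathbb W_a$ lies in the span of the products of a monomial of degree $j<m$ in $Y$ and an entry of $\mathrm{Sym}^{a-j}Y$. There are at most $C$ such monomials, and $\mathrm{Sym}^kY$ has $\binom{k+m-1}{m-1}\binom{k+p-1}{p-1}\le(k+1)^{m+p-2}$ entries. ∎

*Lemma 4.* There are an integer $\ell$ with $3\le\ell\le CL$, a partition of the frequencies $(0,\infty)$ into at most $C/\zeta$ Borel cells, and for each cell a space $\mathbb W$ of polynomials in $X$, with the following property. For each admissible pair and each cell, there is a matrix $\tilde\Delta$ with entries in $\operatorname{span}\{z^kw(X):0\le k\le\ell,\ w\in\mathbb W\}$ such that $\tilde\Lambda=E_{12}\tilde\Delta(z,E_{22})E_{21}$ satisfies
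$$|\tilde\Lambda-\Lambda|\le\tfrac\delta8|\Lambda|+\tfrac\varepsilon8|E_{21}|\quad\text{on the cell.} \tag{7}$$
If $\delta>0$, then $\mathbb W$ consists of the polynomials of degree at most $2m$. If $\delta=0$, then $\dim\mathbb W\le C\ell^{m+p-1}$.

*Proof.* Divide the unit circle into arcs of length at most $c\zeta$, and the ball $\|X\|\le g$ into at most $C$ Borel sets of diameter at most $c$. The cells are the nonempty preimages of the products under $\omega\mapsto(z,E_{22}(i\omega))$. In each cell, let $(z_0,X_0)$ be the image of one of its frequencies.

*Case $\delta>0$.* Put $\chi=\det(I-X\Sigma[z])\det(I-X\hat\Sigma[z])$ and $P=\chi\Delta$. Both have degree at most $2m$ in $X$. Both are analytic in $z$ and bounded by $C$ for $|z|\le1+\zeta$ and $\|X\|\le g$. Admissibility gives $|\chi_0|\ge(2\eta)^{2m}$ for $\chi_0=\chi(z_0,X_0)$. For small $c$, (1) therefore gives $|\chi/\chi_0-1|\le\delta/8$ on the cell.

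Let $\tilde P$ be the Taylor polynomial of $P$ of degree $\ell$ in $z-z_0$. Its error on the cell is at most $C2^{-\ell}$. With $\tilde\Delta=\tilde P/\chi_0$,
$$\tilde\Lambda-\Lambda=(\chi/\chi_0-1)\Lambda+E_{12}(\tilde P-P)E_{21}/\chi_0,$$
which gives (7) for a suitable $\ell\le CL$.

*Case $\delta=0$.* By (1), the matrix $T[z]=M_\Sigma(z,X_0)$ is analytic and bounded by $1/\eta$ for $|z-z_0|\le r_0=\eta\zeta/(2g)$. For small $c$, we have $|z-z_0|\le r_0/2$ and $\|Y\|\le\eta/2$ on the cell, where $Y=X-X_0$. Since $I-X\Sigma=(I-YT)(I-X_0\Sigma)$,
$$M_\Sigma(z,X)=\sum_{a\ge0}T[z](YT[z])^a .$$
The $a$-th term is bounded by $2^{-a}/\eta$ for $|z-z_0|\le r_0$. Discard the terms with $a>\ell$, and replace the others by their Taylor polynomials of degree $\ell$ in $z-z_0$. The total error is at most $3\cdot2^{-\ell}/\eta$.

By Cauchy's formula, the Taylor coefficients of the $a$-th term have entries in $\mathbb W_a$. Treat $\hat\Sigma$ in the same way, and let $\mathbb W$ be $\mathbb W_0+\dots+\mathbb W_\ell$ in the variable $X-X_0$. Lemma 3 bounds its dimension. ∎

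Define
$$\mathcal N=\begin{cases}L,&q=2,\ \delta>0,\\L^{2(m+p)-1},&q=2,\ \delta=0,\\L(\ln L)^C,&q=\infty,\ \delta>0,\\\varepsilon^{-C},&q=\infty,\ \delta=0.\end{cases}$$

*Lemma 5.* There are $N\le C\mathcal N/\zeta$ distinct frequencies $\omega_j>0$ and weights $w_j>0$ such that, for every admissible pair, $J^s=\|(w_j|\Lambda(i\omega_j)|)_j\|_q$ satisfies
$$|J^s-J_E|\le\delta J_E+\varepsilon/2 .$$

*Proof.* Put $A=E_{12}^HE_{12}$ and $B=E_{21}E_{21}^H$. These matrices have sizes $p\times p$ and $m\times m$, whatever the number of external channels.

*Case $q=2$.* On the imaginary axis, $\bar z=1/z$. The functions $|\tilde\Lambda|^2=\operatorname{tr}(A\tilde\Delta B\tilde\Delta^H)$, together with $|E_{21}|^2$, therefore lie in a real space of integrable functions of dimension $D\le C\zeta^{-1}\ell(\dim\mathbb W)^2\le C\mathcal N/\zeta$.

The Richter–Tchakaloff theorem [12, Thm. 1.24] states that, on a $D$-dimensional space of real integrable functions, integration agrees with a positive combination of at most $D$ point evaluations. Apply it to $d\omega/\pi$ on $(0,\infty)$, and call the nodes $\omega_j$ and the masses $w_j^2$. Then $\tilde\Lambda$ has the same $L_2$-norm for both measures, and $E_{21}$ has norm at most one for both. Using (7) for each measure,
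$$|J^s-J_E|\le\tfrac\delta8(J^s+J_E)+\tfrac\varepsilon4 ,$$
which implies the claim.

*Case $q=\infty$, $\delta>0$.* We apply a maximal determinant argument to high powers, a device known from polynomial meshes [13]. The function $f=\operatorname{tr}\big((A\tilde\Delta B\tilde\Delta^H)^k\big)$ satisfies $|\tilde\Lambda|^{2k}\le f\le m|\tilde\Lambda|^{2k}$. On a cell, it has degree at most $k\ell$ in $z^{\pm1}$, and degree at most $Ck$ in the real and imaginary parts of $E_{22}$, $A$ and $B$. So all such $f$ lie in a space of bounded functions of dimension $D\le\ell(Ck)^C$.

Choose $D$ points of the cell at which the evaluation determinant of a basis has at least half its supremal modulus. By Cramer's rule, $\sup f\le2D\max_jf(\omega_j)$. For a suitable $k\le C\ln\ell$, we have $(2mD)^{1/(2k)}\le1+\delta/8$. Collect these points over all cells and put $w_j=1$. Then $J^s\le J_E$, and (7) gives
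$$(1-\tfrac\delta8)J_E-\tfrac\varepsilon8\le\sup|\tilde\Lambda|\le(1+\tfrac\delta8)\big((1+\tfrac\delta8)J^s+\tfrac\varepsilon8\big).$$
Hence $J^s\ge(1-\delta)J_E-\varepsilon/4$.

*Case $q=\infty$, $\delta=0$.* We have $|\Lambda|=\|A^{1/2}\Delta B^{1/2}\|$. By (1), admissibility and the resolvent identity, its values at two frequencies differ by at most $C$ times the distance between the corresponding tuples $(z/\zeta,E_{22},A^{1/2},B^{1/2})$. Take a $c\varepsilon$-net of these tuples and $w_j=1$. ∎

### C. The abstraction algorithm

The two ingredients are combined as follows.

*Algorithm 1. Faithful abstraction*

**Input:** $E\in\mathbb E_q$, the parameters of Section II, and $\sigma,\beta>0$.

**Output:** An abstraction $\hat E\in\mathcal{RH}_\infty$.

1. **Sampling.** Select $\omega_j$ and $w_j$, $j=1,\dots,N$, by Lemma 5.
2. **Feedback channel.** Construct $\hat E_{22}$ by Lemma 2, with tolerance $\sigma$.
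3. **Output channel.** Let $\hat E_{12}$ be the real matrix polynomial in $z$ of degree less than $2N$ that agrees with $E_{12}$ at all $s=\pm i\omega_j$. Put $\hat E_{11}=0$.
4. **Input channel.** Put $\hat E_{21}=\beta^{-1/q}\sum_jR_{\beta,\omega_j}(w_jE_{21}(i\omega_j))$.

*Theorem 1.* Let $E\in\mathbb E_q$ and $0<\varepsilon\le\zeta/20$. If first $\sigma$ and then $\beta$ are chosen small enough, Algorithm 1 returns a faithful abstraction of order at most $C\mathcal N/\zeta$. In particular, $r^\star\le C\mathcal N/\zeta$.

*Proof.* The blocks $\hat E_{12}$ and $\hat E_{21}$ have orders at most $2Np$ and $2Nm$. As $\ln(2/\zeta)\le L$, Lemmas 2 and 5 give the order bound and (2).

For an admissible pair, put $G=\hat E_{12}\Delta(z,\hat E_{22})$, so that $J_{\hat E}=\|G\hat E_{21}\|_q$. By (2), both models have margin at least $\eta$ with $\hat E$. The resolvent identity then gives
$$|G(i\omega_j)E_{21}(i\omega_j)-\Lambda(i\omega_j)|\le\sigma\eta^{-2}|E_{21}(i\omega_j)| .$$
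Fix $\sigma$ so that the right-hand side of (5), with $Y_j=w_jE_{21}(i\omega_j)$, is within $\varepsilon/4$ of $J^s$ for all admissible pairs.

With $\hat E_{12}$ and $\hat E_{22}$ now fixed, the margin and (1) make the family of all $G$ uniformly bounded and equicontinuous. By (5), a single small $\beta$ gives $|J_{\hat E}-J^s|\le\varepsilon/2$ for all admissible pairs. Lemma 5 yields (3). ∎

## IV. Lower Bounds on the Abstraction Order

An abstraction could have very large gains or very finely tuned coefficients, so a parameter count does not bound its order. Following Warren's method [14], we count the outcomes that abstractions of a given order can produce on a finite list of tests. We then construct more environments than can be served by these outcomes. All environments in this section have one external input and one external output.

### A. Counting abstractions

A *test* is a triple $(\Sigma,\hat\Sigma,\gamma)$, where $\gamma>0$ and $\Sigma,\hat\Sigma$ are real matrix polynomials in $z$, bounded by $\frac12$ for $|z|\le1+\zeta$. It *separates* two abstractions if $J_{\hat E}(\Sigma,\hat\Sigma)<\gamma$ for one and $J_{\hat E}(\Sigma,\hat\Sigma)>\gamma$ for the other.

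*Lemma 6.* Consider $t\ge1$ tests of degree at most $n$, where $n\ge1$, and $H$ abstractions in $\mathcal{RH}_\infty$ of order at most $k$. Suppose that each abstraction has positive margins and a finite error on each test, and that any two are separated by some test. Then
$$\ln H\le C(k+1)\ln(t+k+n).$$

*Proof.* By [14, Thm. 2], the complement of the zero sets of $t$ nonzero polynomials of degree at most $\Theta\ge1$ on $\mathbb R^\lambda$ has at most $(C\Theta t)^\lambda$ connected components.

Shift the thresholds slightly so that no error equals a threshold. Write $\hat E=U/v$, with $v$ monic and Hurwitz of degree $k$, and $\deg U\le k$. Collect the coefficients in $\theta\in\mathbb R^\lambda$, where $\lambda\le C(k+1)$. For $\Sigma=U_0/v_0$ with $v_0=(s+1)^n$,
$$\mathcal F_l(\hat E,\Sigma)-\hat E_{11}=\frac{U_{12}U_0\operatorname{adj}(vv_0I-U_{22}U_0)U_{21}}{v\det(vv_0I-U_{22}U_0)} .$$
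The error system of a test is thus $a(s)/b(s)$, where the coefficients of $a$ and $b$ are polynomials in $\theta$ of degree at most $C$. For each of the $H$ abstractions, $b$ is Hurwitz of exact degree $D=2k+2m(k+n)$, and $\deg a\le D$.

Let $q=2$. Then $a/b$ is strictly proper for these abstractions. Apply Cramer's rule to the Lyapunov equation of its companion realization. This gives $\|a/b\|_2^2=F_1(\theta)/F_2(\theta)$, with polynomials of degree at most $CD^2$ and $F_2\ne0$ at each abstraction. The sign of $(F_1-\gamma^2F_2)F_2$ determines the outcome of the test. The $H$ abstractions therefore lie in different components for these $t$ polynomials.

Let $q=\infty$. Add a parameter $\theta_0$, initially zero, and put
$$\Gamma(\omega)=\gamma^2|b(i\omega)|^2-|a(i\omega)|^2+\theta_0(1+\omega^{2D}).$$
If the error is below $\gamma$, then $\Gamma$ is positive on $\mathbb R$ and its $\omega^{2D}$ coefficient is positive. If the error is above $\gamma$, then $\Gamma$ takes a negative value. Both properties persist under small changes of $(\theta,\theta_0)$.

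The product of the $\omega^{2D}$ coefficient and the discriminant of $\Gamma$ is a polynomial in $(\theta,\theta_0)$ of degree at most $CD$. It is nonzero for large $\theta_0$. Move the $H$ parameter points slightly so that they avoid the zero sets of these $t$ polynomials. On a component of the complement, the number of real roots and the leading sign of each $\Gamma$ are constant. The $H$ points thus lie in different components.

In both cases, Warren's bound gives the claim. ∎

### B. Environments with prescribed samples

Let $e_1$ denote the first unit vector of the appropriate size.

*Lemma 7.* Consider finitely many tests and finitely many triples $(z_j,X_j,w_j)$ with $|z_j|=1$, $\operatorname{Im}z_j>0$, $\|X_j\|\le\frac12$, $w_j\ge0$ and $\|(w_j)_j\|_q\le\frac12$. The $z_j$ may coincide. There is an $E\in\mathbb E_q$ for which all test models are admissible and, on each test, $J_E$ is arbitrarily close to the *nominal error*
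$$\big\|\big(w_j\,e_1^\top\Delta(z_j,X_j)e_1\big)_j\big\|_q .$$

*Proof.* By continuity, we may perturb the $z_j$ so that they correspond to distinct frequencies $\omega_j$. For small $\beta'$, (4) shows that $E_{22}=\sum_jR_{\beta',\omega_j}(X_j)$ has norm at most one and is close to $X_j$ at $i\omega_j$. All test models then have margin at least $\frac12\ge2\eta$. Put $E_{11}=0$, $E_{12}=e_1^\top$ and $E_{21}=\beta^{-1/q}\sum_jR_{\beta,\omega_j}(w_je_1)$. For small $\beta$, (5) gives both $\|E_{21}\|_q\le1$ and the claim on $J_E$. ∎

The sharp $\mathcal H_2$ exponent will come from rank-one matrices $X_j$. Put $d=m+p-1$ and $c_1=1/(28\sqrt{mp})$. For $u,\xi\in\mathbb C^d$, define
$$X(u)=c_1(u_1,\dots,u_m)^\top(1,u_{m+1},\dots,u_d),$$
$$x(\xi,u)=\operatorname{tr}\big(X(u)X(\xi)^\top\big)=c_1^2\Big(\sum_{i\le m}\xi_iu_i\Big)\Big(1+\sum_{i>m}\xi_iu_i\Big).$$
On the closed unit polydisc, $\|X(u)\|\le1/28$ and $|x|\le1/784$.

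Let $\mathbb U_\ell$ be the set of the $(\ell+1)^{2d}$ vectors $u$ whose entries have real and imaginary parts in $\{\frac14+\frac{k}{4\ell}:k=0,\dots,\ell\}$. Let $\mathbb K$ be the set of $\xi$ whose entries have real and imaginary parts in $[-\frac14,\frac14]$.

*Lemma 8.* Let $\ell\ge1$, $0\le\kappa\le1$ and $G(x)=1/\big((1-x)(1-(1+\kappa)x)\big)$. If $\psi:\mathbb U_\ell\to\mathbb R$ satisfies $\sum_u|\psi(u)|\le\frac14$, then
$$\Phi_\psi(\xi)=\sum_u\psi(u)\,|\xi_1G(x(\xi,u))|^2$$
satisfies $\max_{\mathbb K}|\Phi_\psi|\ge(e^{-\ell}\max|\psi|)^C$.

*Proof.* We first find a large moment of $\psi$. Let $|\psi|$ be maximal at $u^0$. Let $\Pi$ be the tensor Lagrange polynomial, in the $2d$ real coordinates, that equals one at $u^0$ and zero elsewhere on $\mathbb U_\ell$. It has degree $2d\ell$. The denominator belonging to one coordinate has modulus $k!(\ell-k)!/(4\ell)^\ell\ge(8e)^{-\ell}$. As a polynomial in $u$ and $\bar u$, the coefficients of $\Pi$ therefore have absolute sum at most $e^{C\ell}$. Moreover,
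$$\Big|\sum_u\psi(u)\Pi(u)|u_1|^{4d\ell}\Big|\ge4^{-4d\ell}\max|\psi| .$$
Hence there are multi-indices $a,b$ with $|a|+|b|\le6d\ell$ and
$$\Big|\sum_u\psi(u)u^a\bar u^b\Big|\ge e^{-C\ell}\max|\psi|. \tag{8}$$
The factor $|u_1|^{4d\ell}$ ensures that $a_1\ge2d\ell\ge\sum_{i>m}a_i$, and likewise for $b$.

All Taylor coefficients of $G$ are at least one. So $G(x(\xi,u))=\sum_ag_a\xi^au^a$, where $g_a\ge c_1^{2|a|}$ whenever $\sum_{i>m}a_i\le\sum_{i\le m}a_i$. Consider, for independent $\xi,\xi'\in\mathbb C^d$,
$$\Psi(\xi,\xi')=\xi_1\xi_1'\sum_u\psi(u)\,G(x(\xi,u))\,G(x(\xi',\bar u)).$$
This function is analytic and bounded by one on the unit polydisc, and $\Psi(\xi,\bar\xi)=\Phi_\psi(\xi)$. Its coefficient of $\xi_1\xi'_1\xi^a(\xi')^b$ is $g_ag_b$ times the moment in (8). By Cauchy's estimate, $|\Psi|\ge e^{-C\ell}\max|\psi|$ at some point of the polydisc of radius $\frac14$.

Change variables by $\xi=y+iy'$ and $\xi'=y-iy'$. That point has $|y_i|,|y'_i|\le\frac14$, and $|\Psi|\le1$ for $|y_i|,|y_i'|\le\frac12$. The set $\mathbb K$ corresponds to real $y_i,y'_i\in[-\frac14,\frac14]$. By the two-constants theorem [15, Sec. 4.3], there is an absolute $\vartheta>0$ such that every analytic $f$ with $|f|\le1$ on $|y|<\frac12$ obeys
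$$\max_{|y|\le1/4}|f|\le\Big(\max_{[-1/4,1/4]}|f|\Big)^\vartheta .$$
Applying this in each of the $2d$ variables gives $e^{-C\ell}\max|\psi|\le(\max_{\mathbb K}|\Phi_\psi|)^{\vartheta^{2d}}$. ∎

### C. The worst-case order

*Theorem 2.* If $L\ge C/\zeta$, then
$$r^\star\ge\begin{cases}c\,L/\zeta,&q\in\{2,\infty\},\ \delta>0,\\c\,L^{2(m+p)-1}/\zeta,&q=2,\ \delta=0,\\c\,\varepsilon^{-1/2}/L,&q=\infty,\ \delta=0.\end{cases}$$

*Proof.* For a multiple $n$ of 12, let $z_j=e^{i\varphi_j}$, $j=1,\dots,n/3$, be distinct $n$-th roots of unity with $\operatorname{Im}z_j\ge\frac12$.

In the first two cases, take $\ell=\lfloor c_0L\rfloor$ and $n=12\lceil\ell/\zeta\rceil$, where $c_0$ is a small constant. The hypothesis on $L$ ensures that $\ell$ is large and $\ell\ge1/\zeta$. Thus $n\le24\ell^2$ and $n\zeta\le24\ell$. The constants in the bounds $e^{\pm C\ell}$ below do not depend on $c_0$. Put
$$\kappa=\tfrac14e^{-n\zeta}\ge e^{-C\ell},\qquad f_j(z)=\frac\kappa n\sum_{k=0}^{n-1}(z_j^k+\bar z_j^k)z^k .$$
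The real polynomial $f_j$ equals $\kappa$ at $z_j$ and vanishes at the other nodes. It is bounded by $\frac12$ for $|z|\le1+\zeta$.

*Case $\delta>0$.* Apply Lemma 7 with $X_j=0$ and $w_j=16^{-a_j}/n$, for all choices of $a_j\in\{1,\dots,\ell\}$. This gives $H=\ell^{n/3}$ environments. The pair $(0,f_je_1e_1^\top)$ has nominal error $\kappa w_j\ge e^{-C\ell}$, which is at least $8\varepsilon$ for small $c_0$.

By (3), the error of a faithful abstraction lies strictly between $\frac14\kappa w_j$ and $2\kappa w_j$. The thresholds $2\kappa16^{-a}/n$, $a=1,\dots,\ell$, therefore give at most $n\ell$ tests that separate the abstractions of any two of these environments. If $r^\star\le n$, Lemma 6 gives $n\ln\ell\le C(r^\star+1)\ln\ell$. In either event, $r^\star\ge cn\ge cL/\zeta$.

*Case $q=2$, $\delta=0$.* Put $\nu_0=1/(4n2^\ell(\ell+1)^{2d})$. For each $j$, choose any function $\nu_j:\mathbb U_\ell\to\{\nu_0,2\nu_0,\dots,2^\ell\nu_0\}$. We apply Lemma 7 to the triples $(z_j,X(u),\sqrt{\nu_j(u)})$, indexed by $j$ and $u$. The number $H$ of choices satisfies $\ln H\ge cn\ell^{2d+1}$.

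For $\xi\in\mathbb K$, put $S=X(\xi)^\top$. Let $\Sigma$ be the real affine matrix polynomial with $\Sigma[z_j]=S$, and let $\hat\Sigma=(1+f_j)\Sigma$. Since $\operatorname{Im}z_j\ge\frac12$, the constant and linear coefficients of $\Sigma$ have norms at most $3\|S\|$ and $2\|S\|$. Both models are thus bounded by $\frac12$ for $|z|\le1+\zeta$. They agree at every node except $z_j$. There, $S$ has rank at most one, so $SX(u)S=xS$ with $x=x(\xi,u)$, and
$$\Delta(z_j,X(u))=\frac{(1+\kappa)S}{1-(1+\kappa)x}-\frac{S}{1-x}=\kappa G(x)S .$$
As $e_1^\top Se_1=c_1\xi_1$, the squared nominal error equals $\kappa^2c_1^2\Phi_{\nu_j}(\xi)$, which is at most one.

Two different choices have $\nu_j\ne\nu_j'$ for some $j$. Since $\nu_0\ge e^{-C\ell}$, Lemma 8 with $\psi=\nu_j-\nu'_j$ shows that $|\Phi_{\nu_j}-\Phi_{\nu_j'}|\ge e^{-C\ell}$ somewhere on $\mathbb K$. These functions are $C$-Lipschitz. Half of this lower bound is therefore attained on a fixed grid of at most $e^{C\ell}$ points $\xi$. For one of the corresponding pairs, the nominal errors differ by at least $e^{-C\ell}$, which is at least $5\varepsilon$ for small $c_0$.

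Realize all nominal errors to within $\varepsilon/2$. The errors of the two faithful abstractions then differ by at least $2\varepsilon$. Using all multiples of $\varepsilon$ in $(0,2]$ as thresholds gives at most $e^{CL}$ separating tests. If $r^\star\le n\ell^{2d}$, Lemma 6 yields $n\ell^{2d+1}\le C(r^\star+1)L$. In either event,
$$r^\star\ge cn\ell^{2d}\ge cL^{2d+1}/\zeta,$$
and $2d+1=2(m+p)-1$.

*Case $q=\infty$, $\delta=0$.* Take $X_j=0$ and $w_j\in\{0,\frac12\}$, so that $H=2^{n/3}$. Use the pairs $(0,\tilde f_je_1e_1^\top)$ with
$$\tilde f_j(z)=\tfrac1{320}\big(16z^2-(z^2-2z\cos\varphi_j+1)^2\big).$$
These polynomials are bounded by $\frac12$ for $|z|\le2$, and
$$|\tilde f_j(e^{i\varphi})|=\tfrac1{80}\big(4-(\cos\varphi-\cos\varphi_j)^2\big).$$
The nominal error is $1/40$ if $w_j=\frac12$, and at most $1/40-c/n^2$ if $w_j=0$. Take $n$ to be the largest multiple of 12 with $c/n^2\ge5\varepsilon$. One threshold per node separates the abstractions, and Lemma 6 gives $r^\star\ge cn/\ln n\ge c\,\varepsilon^{-1/2}/L$. ∎

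## V. Applicability and Limitations

After scaling, the class $\mathbb S$ contains modally damped structures without rigid-body modes. Let
$$\Sigma(s)=\sum_j\frac{v_jv_j^\top}{s^2+2\zeta_j\omega_js+\omega_j^2},$$
with real vectors $v_j$, and with all $\zeta_j$ and $\omega_j$ in fixed compact subsets of $(0,\infty)$. For some $\zeta>0$ and $K$ depending only on these subsets, all factors $\omega_j^2/(s^2+2\zeta_j\omega_js+\omega_j^2)$ are bounded by $K$ for $|z|\le1+\zeta$. The Cauchy–Schwarz inequality gives $\|\Sigma[z]\|\le K\|\Sigma(0)\|$ there, regardless of the number of modes.

The results have three limitations. First, the reduced model must also lie in $\mathbb S$. This can be checked without the environment, but a given reduction method need not ensure it.

Second, Lemma 1 validates reduced models and transfers near-optimality, but it does not compute a near-optimal model. Exact $\mathcal H_\infty$ reduction is NP-hard even without an environment [16]. We also do not claim that closed-loop balancing selects the same model for $\hat E$ as for $E$.

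Third, the theorems concern order and not computational cost. The constants grow rapidly with the number of ports, and the narrow resonators of Algorithm 1 may be ill-conditioned. No numerical performance is claimed.

## VI. Conclusion

For damped system models with a prescribed stability margin, a stable environment of bounded gain can be abstracted even when it cannot be approximated. One abstraction, built from the environment alone, serves all such systems and all their admissible reductions. With a fixed relative tolerance, its worst-case order is logarithmic in $1/\varepsilon$ for $\mathcal H_2$, and nearly so for $\mathcal H_\infty$. Without relative tolerance, the $\mathcal H_2$ order has the sharp exponent $2(m+p)-1$ in $\log(1/\varepsilon)$, whereas $\mathcal H_\infty$ requires a power of $1/\varepsilon$. The exact $\mathcal H_\infty$ rates and a well-conditioned construction remain open.
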